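# On the Best Achievable Accuracy of Model-Agnostic Meta-Learning with a Stochastic Adaptation Step

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained by Model-Agnostic Meta-Learning (MAML) is adapted to a new task by a stochastic gradient step on $K$ samples. We determine how small the gradient of the resulting objective can be made under the assumptions of Fallah, Mokhtari, and Ozdaglar (2020). Their analysis reaches gradient norm $2\alpha L\tilde\sigma/\sqrt K+\tau$, where $\tau=\alpha^2L\sigma_H\tilde\sigma/K$. We show that the first term can be removed and the second cannot. MAML with inner batch size $K$ reaches $\tau+\epsilon$ in $\mathcal O(1/\epsilon^2)$ iterations. Conversely, no randomized algorithm with a finite budget can guarantee less than $\max\{1/2,\,1-\mathcal O(1/K)\}\,\tau$, even for a single quadratic task and with exact derivatives of all sample losses. Thus MAML is optimal, including the leading constant. If the sample Hessians are also $\bar\rho$-Lipschitz, every accuracy becomes reachable. We prove that for small $\epsilon$ the number of queries must then grow like $\bar\rho/\epsilon^2$, up to logarithmic factors, which matches gradient descent.

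## 1 Introduction

MAML (Finn et al., 2017) looks for an initialization from which a gradient step gives a good model for a new task. Let task $i$ be drawn from a distribution $p$, and let its loss be $f_i(w)=\mathbb E_\theta[f_i(w,\theta)]$, where $w\in\mathbb R^d$ and $\theta$ is a data point. We write $\nabla f_i(w,\mathcal D)$ and $\nabla^2f_i(w,\mathcal D)$ for averages over a batch $\mathcal D$ of independent data points. For an inner stepsize $\alpha$, Fallah et al. (2020) distinguish two objectives:

$$F(w):=\mathbb E_{i}\big[f_i(w-\alpha\nabla f_i(w))\big],\qquad \hat F(w):=\mathbb E_{i}\,\mathbb E_{|\mathcal D|=K}\big[f_i(w-\alpha\nabla f_i(w,\mathcal D))\big].$$

The second is the loss incurred by a user who has $K$ samples of the new task.

Their analysis finds a stationary point of $F$ and transfers the guarantee to $\hat F$ through their Theorem 5.11:

$$\|\nabla\hat F(w)-\nabla F(w)\|\le \frac{2\alpha L\tilde\sigma}{\sqrt K}+\tau,\qquad \tau:=\frac{\alpha^2L\sigma_H\tilde\sigma}{K}. \tag{1}$$

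Here $L$ is the smoothness parameter of the tasks, and $\tilde\sigma^2$ and $\sigma_H^2$ bound the variances of the sample gradients and Hessians.

One might expect both terms to be artifacts of the detour through $F$. Indeed, differentiating through the adaptation step gives an unbiased estimate of $\nabla\hat F$, and the amount of training data is not limited. In this paper, we show that this expectation is right for the first term and wrong for the second.

| Method | Gradient norm of $\hat F$ | Cost |
|---|---|---|
| MAML (Fallah et al., 2020) | $2\alpha L\tilde\sigma/\sqrt K+\tau+\epsilon$ | $\mathcal O(\epsilon^{-6})$ samples |
| MAML with inner batch $K$ (Theorem 4.7) | $\tau+\epsilon$ | $\mathcal O(K\epsilon^{-4})$ samples |
| Any algorithm (Theorem 4.9) | below $\tau/(1+\min\{1,\gamma\})$ | no finite budget suffices |
| Any algorithm, $\bar\rho$-Lipschitz sample Hessians (Theorem 4.12) | small $\epsilon$ | $\tilde\Omega(\bar\rho\,\epsilon^{-2})$ queries |

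*Table 1. Summary of results, where $\gamma:=\alpha^2\sigma_H^2/((1-\alpha L)^2K)$. The last column suppresses the other problem constants.*

### 1.1 Our contributions

We first show that MAML reaches $\tau+\epsilon$ when its inner batch has size $K$ and its stepsize is suitably normalized. The argument uses no smoothness parameter of $\hat F$, since the assumptions do not provide one.

We then prove that no algorithm does essentially better. The best achievable accuracy lies between $\tau/2$ and $\tau$ for all values of the constants, and it equals $(1-\mathcal O(1/K))\tau$. The obstruction is the variance of the adaptation step, which enters $\hat F$ as an additional term whose slope can change abruptly.

Finally, we show that the obstruction does not depend on hiding a point at extremely high precision. When the sample Hessians are $\bar\rho$-Lipschitz, the cost above $\tau$ is independent of $\bar\rho$, while the cost sufficiently far below $\tau$ is nearly linear in $\bar\rho$. For this result we build a hard function whose gradient norm varies only by logarithmic factors until the instance is solved, and we encode it in the variance of a stochastic gradient.

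## 2 Related Work

The closest work is Fallah et al. (2020), whose assumptions and gradient estimator we use. Our bound $\|N\|\le\tau$ and our estimates for $S$ in Section 4.1 adapt their calculations. Ji et al. (2022) extend the analysis of $F$ to several inner steps. Hu et al. (2020) treat $F$ as a conditional stochastic optimization problem and use the fact that smoothness reduces the bias of an inner batch from order $K^{-1/2}$ to order $K^{-1}$. This idea sharpens (1), but it leaves a term of order $\rho\alpha^2\tilde\sigma^2/K$ in addition to $\tau$, where $\rho$ is the Lipschitz constant of the task Hessians (see Remark 4.8).

Objectives with a stochastic inner step are studied directly by Fallah et al. (2021a) for reinforcement learning and by Fallah et al. (2021b) for generalization. Both impose regularity on individual samples. Lower bounds are known for stochastic bilevel optimization (Kwon et al., 2024; Gu et al., 2026), where the inner solution is deterministic and every accuracy is reachable. We are not aware of an earlier lower bound on the accuracy achievable for $\hat F$.

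Several of our tools come from elsewhere. Zhang et al. (2020) show that approximate stationary points of general Lipschitz functions cannot be found with a finite budget. Kornowski and Shamir (2022) give lower bounds for randomized methods, and our way of hiding a corner in nested intervals follows this line of work. Evaluating the gradient at a random point of a segment appears in Zhang et al. (2020) and Cutkosky et al. (2023). The identity behind Lemma A.1 is standard for biased SGD on smooth functions (Ajalloeian and Stich, 2020). Robust zero-chains and their random rotations are used as in Carmon et al. (2020), although their chain cannot serve here (see Section 4.4).

## 3 MAML Algorithm

At iteration $k$, MAML draws a batch $\mathcal B_k$ of $B$ independent tasks. For each task it draws independent data batches $\mathcal D^i_{in},\mathcal D^i_o,\mathcal D^i_h$, and it forms

$$g_k=\frac1B\sum_{i\in\mathcal B_k}\big(I-\alpha\nabla^2f_i(w_k,\mathcal D_h^i)\big)\,\nabla f_i\big(w_k-\alpha\nabla f_i(w_k,\mathcal D^i_{in}),\,\mathcal D^i_o\big).$$

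We take $|\mathcal D^i_{in}|=K$. The other two batches may consist of one sample each. For a parameter $h>0$, the update is

$$w_{k+1}=w_k-\beta_kg_k,\qquad \beta_k=\frac{h}{\sqrt{\tau^2+\|g_k\|^2}}. \tag{2}$$

After $T$ iterations, the output is $\hat w=w_k+u(w_{k+1}-w_k)$, where $k\in\{0,\dots,T-1\}$ and $u\in[0,1]$ are independent and uniform.

Since $\mathcal D_h^i$ is independent of $\mathcal D^i_{in}$, the vector $g_k$ is a biased estimate of $\nabla\hat F(w_k)$. Our results show that, to leading order, this bias costs nothing in worst-case accuracy.

## 4 Theoretical Results

Throughout, $\alpha\in(0,\frac1{6L}]$, the problem constants are positive, and $w_0=0$. Matrices and higher derivatives carry the operator norm.

**Definition 4.1.** A random point $\hat w$ is an $\epsilon$-first-order stationary point ($\epsilon$-FOSP) of $\hat F$ if $\mathbb E\|\nabla\hat F(\hat w)\|\le\epsilon$.

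**Assumption 4.2.** $\hat F$ is finite and $\hat F(0)-\inf\hat F\le\Delta$.

**Assumption 4.3.** Each $f_i$ has an $L$-Lipschitz gradient and a $\rho$-Lipschitz Hessian. With $f=\mathbb E_i f_i$, we have $\mathbb E_i\|\nabla f_i(w)-\nabla f(w)\|^2\le\sigma^2$ for all $w$.

**Assumption 4.4.** The sample losses are twice continuously differentiable. For all $i$ and $w$, the errors

$$\xi_i(w,\theta):=\nabla f_i(w,\theta)-\nabla f_i(w),\qquad Z_i(w,\theta):=\nabla^2f_i(w,\theta)-\nabla^2f_i(w)$$

have mean zero and satisfy $\mathbb E_\theta\|\xi_i\|^2\le\tilde\sigma^2$ and $\mathbb E_\theta\|Z_i\|^2\le\sigma_H^2$.

These are the assumptions of Fallah et al. (2020). They bound the initial gap of $F$, which is equivalent up to an additive constant because $|\hat F-F|\le\alpha^2L\tilde\sigma^2/(2K)$.

Our lower bounds allow a much stronger oracle than MAML needs. The algorithm knows the distributions of $i$ and $\theta$. A **query** at $w$ returns the values and all existing derivatives at $w$ of every sample loss $f_i(\cdot,\theta)$ and of $\hat F$. The algorithm may be adaptive and randomized, and it may output any point.

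### 4.1 Challenges in analyzing $\hat F$

Let $\bar\xi(w)$ and $\bar Z(w)$ be the averages of $\xi_i$ and $Z_i$ over one batch of size $K$, and let $y(w):=w-\alpha\nabla f_i(w)-\alpha\bar\xi(w)$ be the adapted model. Define

$$S(w):=\mathbb E\big[(I-\alpha\nabla^2f_i(w))\nabla f_i(y(w))\big],\qquad N(w):=-\alpha\,\mathbb E\big[\bar Z(w)\nabla f_i(y(w))\big].$$

The mean direction of MAML is $\mathbb E[g_k\mid w_k]=S(w_k)$.

**(I) No modulus of continuity.** The assumptions do not limit how quickly $\bar Z$ varies with $w$. We can therefore control the size of $N$, but not its variation.

**Lemma 4.5.** *Under Assumptions 4.2–4.4, $\hat F$ is continuously differentiable, $\nabla\hat F=S+N$, and $\|N(w)\|\le\tau$ for all $w$.*

**(II) No smooth surrogate.** The field $S$ is regular, but it need not be a gradient, so progress must be measured by $\hat F$ itself. Moreover, its Lipschitz parameter and the variance of $g_k$ are unbounded. Set

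$$s:=\sigma+\tilde\sigma,\qquad L_1:=2L\Big(1+\frac{\alpha\sigma_H}{\sqrt K}\Big),\qquad Y(w):=\|S(w)\|+s.$$

**Lemma 4.6.** *Under Assumptions 4.2–4.4, for all $w,w'$,*

$$\|S(w')-S(w)\|\le\big(L_1+2\rho\alpha Y(w)\big)\|w'-w\|.$$

*In addition,*

$$\mathbb E\big[\|g_k-S(w_k)\|^2\mid w_k\big]\le\frac{5(2+\alpha^2\sigma_H^2)}{B}\,Y(w_k)^2.$$

### 4.2 Convergence of MAML

**Theorem 4.7.** *Suppose Assumptions 4.2–4.4 hold. Given $\epsilon>0$, let $\nu=\epsilon/(32(\tau+s+\epsilon))$ and choose*

$$h=\min\Big\{\frac{\epsilon}{8L_1},\frac{\nu}{2\rho\alpha}\Big\},\qquad B\ge\frac{5(2+\alpha^2\sigma_H^2)}{\nu^2},\qquad T\ge\frac{4\Delta}{h\epsilon}.$$

*Then MAML with the update (2) satisfies $\mathbb E\|\nabla\hat F(\hat w)\|\le\tau+\epsilon$.*

The method uses $\mathcal O\big(\Delta(L_1+\rho\alpha(\tau+s+\epsilon))/\epsilon^2\big)$ iterations, $\mathcal O(1/\epsilon^2)$ tasks per iteration, and $K+2$ samples per task. Its limiting accuracy depends on neither $\rho$ nor $\sigma$.

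**Remark 4.8.** No sharpening of (1) can give this result. Take one task on $\mathbb R$ with sample losses $f(w)\pm\tilde\sigma w$, and suppose $\rho\alpha\tilde\sigma\le L/4$. Let $f'(w)=Lw/2+\rho w^2/2$ on $[-\alpha\tilde\sigma,\alpha\tilde\sigma]$, and extend $f''$ continuously by constants. The only stationary point of $F$ is $0$, and

$$\hat F'(0)=(1-\alpha L/2)\,\frac{\rho\alpha^2\tilde\sigma^2}{2K}.$$

Yet this instance has no Hessian noise, so $\tau$ may be taken arbitrarily small.

### 4.3 A lower bound for all algorithms

Our hard instances have a single task, with

$$f(w,\theta)=\tfrac12w^\top Aw+\theta\,e(w),\qquad \theta\text{ uniform on }\{\pm1\},\qquad 0\prec A\preceq LI, \tag{3}$$

where $e$ is infinitely differentiable. They satisfy Assumption 4.3 for every $\rho$ and $\sigma$. The average of $K$ random signs has variance $1/K$, so

$$\hat F(w)=\tfrac12w^\top A(I-\alpha A)^2w+\frac{\alpha^2}{2K}\nabla e(w)^\top A\,\nabla e(w). \tag{4}$$

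The first term is $F$, which is minimized at the initial point. All the difficulty comes from the second term. The matrix $A$ will be known to the algorithm, so the answer to a query at $w$ is determined by $e$ on any neighborhood of $w$.

**Theorem 4.9.** *Fix the problem constants and the dimension $d\ge1$, and let*

$$0<\epsilon<\frac{\tau}{1+\min\{1,\gamma\}},\qquad \gamma=\frac{\alpha^2\sigma_H^2}{(1-\alpha L)^2K}.$$

*For every $T$, every $\eta>0$, and every algorithm making at most $T$ queries, there is an instance (3) satisfying Assumptions 4.2–4.4 on which $\|\nabla\hat F(\hat w)\|>\epsilon$ with probability at least $1-\eta$.*

Let $\epsilon^*_K$ be the infimum of all $\epsilon$ for which some algorithm finds an $\epsilon$-FOSP on every instance, with a budget depending only on $\epsilon$, $K$, the constants, and $d$. Theorems 4.7 and 4.9 give the following.

**Corollary 4.10.** *In every dimension,*

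$$\frac{\tau}{1+\min\{1,\gamma\}}\le\epsilon_K^*\le\tau.$$

*In particular, $\tau/2\le\epsilon^*_K\le\tau$ for every $K$, and $\lim_{K\to\infty}K\epsilon_K^*=\alpha^2L\sigma_H\tilde\sigma$.*

When $\sigma_H<L$, every sample loss in the proof of Theorem 4.9 is strongly convex. Convexity therefore does not remove the barrier.

### 4.4 The cost of going below $\tau$

We now add an assumption that does remove the barrier, and we measure the cost.

**Assumption 4.11.** For all $i,w,w'$, we have $\mathbb E_\theta\|Z_i(w,\theta)-Z_i(w',\theta)\|^2\le\bar\rho^2\|w-w'\|^2$.

Define

$$\ell:=\frac{\alpha^2L\tilde\sigma\bar\rho}{K},\qquad V:=\frac{\alpha^2L\tilde\sigma^2}{K},\qquad \Delta_0:=\min\{\Delta,V\}.$$

**Theorem 4.12.** *There are absolute constants $c,M_0>0$ with the following property. Suppose that*

$$M:=\frac{\ell\Delta_0}{\epsilon^2}\ge M_0\qquad\text{and}\qquad \epsilon\le\frac{\min\{\tau,\sqrt{L\Delta_0}\}}{(\log_2M)^5}.$$

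*Then, in some dimension $d\le M^4$, any algorithm that finds an $\epsilon$-FOSP on every instance (3) satisfying Assumptions 4.2–4.4 and 4.11 needs at least $cM/(\log_2M)^{11}$ queries.*

For fixed problem constants, both conditions hold for all sufficiently small $\epsilon$.

The standard hard function does not give this result. A chain of length $n$ as in Carmon et al. (2020), scaled to accuracy $\epsilon$, has gradients of order $\epsilon\sqrt n$. The second term of (4) has gradient at most $\tau$, which would restrict $n$ to order $(\tau/\epsilon)^2$ however large $\bar\rho$ is. We instead arrange the chain as a binary search tree in which only one branch is active at any point.

**Proposition 4.13.** *Under Assumptions 4.2–4.4 and 4.11, normalized gradient descent on $\hat F$ finds an $\epsilon$-FOSP with at most $1+2\Delta(\ell+L_2)/\epsilon^2$ queries, where*

$$L_2:=L_1(1+\alpha\sigma_H/\sqrt K)+2\rho\alpha(\tau+s+\epsilon).$$

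Hence, in the setting of Theorem 4.12 with $\Delta\le V$ and $\ell\ge L_2$, the query complexity is $\tilde\Theta(\ell\Delta/\epsilon^2)$. By contrast, the cost in Theorem 4.7 does not involve $\bar\rho$.

## 5 Conclusion

Under the standard assumptions for nonconvex MAML, the best achievable gradient norm of the $K$-sample objective is $(1-\mathcal O(1/K))\,\alpha^2L\sigma_H\tilde\sigma/K$, and MAML attains it to leading order. Going substantially lower requires regularity of the individual sample Hessians, at a cost nearly linear in their Lipschitz constant.

Three points remain open. Corollary 4.10 leaves a factor of at most two when $K$ is not large compared with $\alpha^2\sigma_H^2$. Theorem 4.12 does not cover accuracies within logarithmic factors of $\tau$. Its dependence on $\Delta$ matches Proposition 4.13 only for $\Delta=\mathcal O(V)$.

# Appendix

## A Intermediate results

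The next inequality replaces the descent lemma.

**Lemma A.1.** *Let $r\ge0$, $\|v-g\|\le\tau+r$, and $b=\sqrt{\tau^2+\|g\|^2}$. Then $\|v\|\le\tau+\langle v,g\rangle/b+2r$.*

*Proof.* If $r=0$, then

$$2b\|v\|\le\|v\|^2+b^2=\|v-g\|^2+2\langle v,g\rangle+\tau^2\le2\langle v,g\rangle+2\tau^2.$$

Divide by $2b$ and use $b\ge\tau$. In general, $v$ is within distance $r$ of a vector covered by this case, and the function $v\mapsto\|v\|-\langle v,g\rangle/b$ is 2-Lipschitz. ∎

Write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$ for a random vector $X$. For a fixed vector $a$, independence of the samples given the task yields $\|\bar Z(w)a\|_2\le\sigma_H\|a\|/\sqrt K$. Testing against unit vectors and using the symmetry of $\bar Z$, we obtain

$$\big\|\mathbb E[\bar Z(w)X]\big\|\le\frac{\sigma_H}{\sqrt K}\|X\|_2 \tag{5}$$

for any square-integrable $X$. Integrating the Jacobian $I-\alpha\nabla^2f_i-\alpha\bar Z$ of $y$ along a segment gives

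$$\|y(w')-y(w)\|_2\le\Big(1+\alpha L+\frac{\alpha\sigma_H}{\sqrt K}\Big)\|w'-w\|. \tag{6}$$

Below, "smooth" means infinitely differentiable. We fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

## B Proof of Lemmas 4.5 and 4.6

**Lemma 4.5.** The gradient of $f_i(y(w))$ is $(I-\alpha\nabla^2f_i(w)-\alpha\bar Z(w))\nabla f_i(y(w))$, and its mean is $S(w)+N(w)$. The first factor is pointwise continuous in $w$ and bounded in mean square, so it is weakly continuous in $L^2$. The second factor is strongly continuous in $L^2$ by (6). Hence $S+N$ is continuous, and Fubini's theorem along segments identifies it with $\nabla\hat F$.

Since $\mathbb E[\bar Z\mid i]=0$, we can write $N(w)=-\alpha\mathbb E[\bar Z(w)X(w)]$, where

$$X(w):=\nabla f_i(y(w))-\nabla f_i(w-\alpha\nabla f_i(w)),\qquad \|X(w)\|_2\le\frac{\alpha L\tilde\sigma}{\sqrt K}. \tag{7}$$

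Now (5) gives $\|N(w)\|\le\tau$. ∎

**Lemma 4.6.** Let $G=\|\nabla f(w)\|+s$ and $q=\|\nabla f_i(y(w))\|_2$. We have $\|\nabla f_i(y(w))-\nabla f_i(w)\|_2\le\alpha LG\le G/6$. Therefore

$$q\le\frac{7G}{6},\qquad \|S(w)-\nabla f(w)\|\le\frac G6+\frac q6\le\frac{13G}{36}.$$

The second inequality gives $G\le\frac{36}{23}Y(w)$, and so $q\le2Y(w)$. Next,

$$\begin{aligned}S(w')-S(w)={}&\mathbb E\big[(I-\alpha\nabla^2f_i(w'))(\nabla f_i(y(w'))-\nabla f_i(y(w)))\big]\\&-\alpha\,\mathbb E\big[(\nabla^2f_i(w')-\nabla^2f_i(w))\nabla f_i(y(w))\big].\end{aligned}$$

By (6), the first term has norm at most $L_1\|w'-w\|$. The second has norm at most $\alpha\rho q\|w'-w\|$. This proves the first claim.

The vector $g_k$ is an average of $B$ independent terms with mean $S(w_k)$. The three data batches are independent given the task, so each term has second moment at most

$$\big((1+\alpha L)^2+\alpha^2\sigma_H^2\big)(q^2+\tilde\sigma^2)\le5(2+\alpha^2\sigma_H^2)Y(w_k)^2.\qquad∎$$

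## C Proof of Theorem 4.7

Let $Y_k=Y(w_k)$, $w_{k,u}=w_k+u(w_{k+1}-w_k)$, and $v_{k,u}=\nabla\hat F(w_{k,u})$. Every step has length at most $h$, and $2\rho\alpha h\le\nu$. Lemma 4.6 thus gives

$$\|S(w_{k,u})-S(w_k)\|\le L_1h+\nu Y_k. \tag{8}$$

By Lemma 4.5, it follows that $\|v_{k,u}-g_k\|\le\tau+r_k$, where

$$r_k:=\|g_k-S(w_k)\|+L_1h+\nu Y_k.$$

Apply Lemma A.1 and integrate over $u$. By (2) and the fundamental theorem of calculus,

$$\int_0^1\|v_{k,u}\|\,du\le\tau+\frac{\hat F(w_k)-\hat F(w_{k+1})}{h}+2r_k. \tag{9}$$

The choice of $B$ gives $\mathbb Er_k\le L_1h+2\nu\,\mathbb EY_k$. Moreover, (8), Lemma 4.5, and $\nu\le1/32$ imply

$$Y_k\le2(\|v_{k,u}\|+\tau+s+L_1h)\quad\text{for every }u.$$

Let $P=\mathbb E\|\nabla\hat F(\hat w)\|$, which is finite because $\|\hat w\|\le hT$. Averaging (9) over $k$ and taking expectations, we obtain

$$P\le\tau+\frac{\Delta}{hT}+2L_1h+8\nu(P+\tau+s+L_1h)\le\tau+\frac\epsilon2+8\nu\Big(P+\tau+s+\frac\epsilon8\Big).$$

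Since $8\nu(2\tau+s+9\epsilon/8)\le\epsilon/2$, this yields $(1-8\nu)P\le(1-8\nu)(\tau+\epsilon)$. ∎

## D Proof of Theorem 4.9

We take $A=LI$ and let $e$ depend only on the first coordinate, so it suffices to treat $d=1$. Put $\xi=e'$, $\kappa=\alpha^2L/K$, and $L'=L(1-\alpha L)^2$. Then $\tau=\kappa\sigma_H\tilde\sigma$ and $\gamma=\kappa\sigma_H^2/L'$, and (4) gives

$$\hat F'(w)=L'w+\kappa\,\xi(w)\xi'(w). \tag{10}$$

Assumption 4.4 reads $|\xi|\le\tilde\sigma$ and $|\xi'|\le\sigma_H$.

**Step 1: a piecewise linear profile.** Choose $s_0<\tilde\sigma$ and $s_1<\sigma_H$, and set $\tau_1=\kappa s_0s_1$ and $\gamma_1=\kappa s_1^2/L'$. We take $s_0,s_1$ close enough to their bounds that $\epsilon<\tau_1/(1+\min\{1,\gamma_1\})$.

If $\gamma_1\le1$, let

$$\xi_0(w)=\min\Big\{\frac{s_0}{1+\gamma_1}+s_1|w|,\ s_0\Big\}.$$

Its outer corners are at $\pm w_*$, where $L'w_*=\tau_1/(1+\gamma_1)$. The two terms of (10) never have opposite signs. The second has magnitude at least $\tau_1/(1+\gamma_1)$ for $0<|w|<w_*$, and the first has at least this magnitude for $|w|\ge w_*$.

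If $\gamma_1>1$, let $w_*=\tau_1/(2L')$. For a large integer $J$, set

$$\xi_0(w)=s_0-s_1\operatorname{dist}\Big(w,\ w_*+\frac{2w_*}{J}\mathbb Z\Big)\quad\text{for }|w|\le w_*,$$

and $\xi_0=s_0$ elsewhere. Away from the corners, (10) has magnitude at least $\tau_1/2-\kappa s_1^2w_*/J$.

In both cases $\xi_0>0$, and the magnitude of (10) exceeds $\epsilon$ by a fixed margin away from finitely many corners. We round the corners at $\pm w_*$ by local convolution with a narrow even mollifier. This preserves a margin, because near these points $\xi\xi'$ is zero or has the sign of $w$, and $L'w_*>\epsilon$. Near each remaining corner $a$, the profile is $\xi_0(a)\pm s_1|w-a|$.

**Step 2: a corner with a hidden location.** Let $\beta(w)=\chi(2-2|w|)$. Take $c\in(0,1/4)$ so small that $c':=c\sup|\beta'|<1$, and let $r=c/2$. Let $U_\emptyset$ be smooth, 1-Lipschitz, and equal to $|w|$ for $|w|\ge1$, and let $I_\emptyset=[-1,1]$. For a string of signs $b=b_1\cdots b_n$, define recursively

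$$U_b(w)=r\,U_{b_2\cdots b_n}\Big(\frac{w-b_1c\beta(w)}{r}\Big),\qquad I_b=b_1c+rI_{b_2\cdots b_n}.$$

Intervals belonging to different strings of the same length are disjoint. The map $w\mapsto w-b_1c\beta(w)$ is increasing, and it is a translation on $[-\frac12,\frac12]\supset I_{b_1}$. Hence, on $I_{b_1}$, the function $U_b$ is a rescaled copy of $U_{b_2\cdots b_n}$ with the same slopes. Outside $I_{b_1}$, it equals $|w-b_1c\beta(w)|$. Induction gives three properties.

1. $U_b$ is smooth and equals $|w|$ for $|w|\ge1$. We have $|U_b'|\le1+c'$ everywhere and $|U_b'|\ge1-c'$ outside $I_b$.
2. The integral $\int_{-1}^1U_b$ depends only on $n$. Indeed, changing $b_1$ reflects the part outside $I_{b_1}$, and the part inside contributes $r^2\int_{-1}^1U_{b_2\cdots b_n}$.
3. For fixed $n$ and $w\notin I_{b_1\cdots b_j}$, both $U_b(w)$ and $\int_{-1}^wU_b$ depend only on $b_1,\dots,b_j$.

At every remaining corner $a$, replace $|w-a|$ by $\delta U_b((w-a)/\delta)$, using the same string $b$. Call the resulting smooth function $\xi_b$, and let $e_b(w)=\int_{-w_*}^w\xi_b$. Set

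$$E_j=\bigcup_a\big(a+\delta I_{b_1\cdots b_j}\big).$$

Choose $c$ and $\delta$ small, independently of $b$ and $n$. Then the modified intervals are disjoint, $0<\xi_b\le\tilde\sigma$, and $|\xi_b'|\le\sigma_H$. At a modified point outside $E_n$, the value of (10) is close to one of its two original one-sided limits at the corner. Hence $|\hat F'|>\epsilon$ outside $E_n$.

The initial gap is at most $\frac\kappa2(\xi_b(0)^2-\min\xi_b^2)$. This is below $\Delta$ when $\delta$ is small and, in the second case, $J$ is large.

**Step 3: the algorithm misses $E_n$.** Let $n=(T+1)m$, draw $b$ uniformly, and regard the output as query number $T+1$. Consider a simulated run in which query $t$ is answered using the first $tm$ signs of $b$, followed by $+1$'s.

In this run, query $t$ depends only on the algorithm's seed and the first $(t-1)m$ signs. By disjointness, it lies in $E_{tm}$ with probability at most $2^{-m}$. If none of these $T+1$ events occurs, property 3 shows that the simulated and true runs coincide, and the output lies outside $E_n$. Choose $m$ with $(T+1)2^{-m}\le\eta$. Averaging over $b$ gives the required instance. ∎

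## E Proof of Theorem 4.12

In this section $C$ denotes absolute constants. Let $k$ be the largest integer with $k^{11}2^k\le M$. By taking $M_0$ large, we may assume that $k$ exceeds any given absolute constant. Set

$$n=2^k,\qquad m=k+\lceil3\log_2k\rceil,\qquad R=2^m,\qquad \mu_0=\frac1{4kn}.$$

Then $k\le\log_2M$, $n\ge cM/(\log_2M)^{11}$, $m+1\le2k$, and $k^3n\le R\le2k^3n$.

### E.1 A chain with small gradients

**Lemma E.1.** *There are smooth functions $W_0,\dots,W_m$ on $\mathbb R^n$, with sum $W$, such that:*

*(a) $|W_l|\le C2^l$, $\|\nabla W_l\|\le C$, and $\|\nabla^2W_l\|,\|\nabla^3W_l\|\le C2^{-l}$.*

*(b) For $0\le p<n$, on the set $\{x:|x_i|<\frac12\text{ for all }i>p\}$, each $W_l$ depends only on $x_1,\dots,x_{p+1}$.*

*(c) If $\|x\|\le R$ and $x_n\le1$, then $\|\nabla W(x)-\mu_0x\|\ge1/(2k)$.*

*Proof.* Fix a smooth nondecreasing $\psi:\mathbb R\to[0,5]$ that vanishes on $(-\infty,\frac12]$, has derivative $1$ on $[1,4]$, and is constant on $[5,\infty)$.

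**The tree.** Let $v_l=5\cdot2^l(1+l/k)$. We define $H_l:\mathbb R^{2^l}\to\mathbb R$ for $0\le l\le k$, starting with $H_0(x_1)=\psi(3+x_1/k)$. For $l\ge1$, put $\lambda=2^{l-1}$, split $x=(x',x'')$ into halves, and write $a=x_\lambda/\lambda$ and $a'=x_{2\lambda}/\lambda$. Set

$$\begin{aligned}H_l(x)={}&\big(1-\chi(a-1)\big)H_{l-1}(x')+\chi(a-3)H_{l-1}(x'')\\&+\Big[\chi(a-1)v_{l-1}+\frac\lambda k\big(\psi(a)+\psi(a')\big)\Big].\end{aligned} \tag{11}$$

We call the two coefficients in the first line *gates*, and the bracket the *local term*. At level $0$, the local term is $H_0$.

Since $v_l=2v_{l-1}+10\lambda/k$, induction gives $0\le H_l\le v_l$. It also shows that $H_l$ is nondecreasing in each coordinate. Indeed, the derivatives of the $\chi$ factors contribute

$$\frac1\lambda\Big[\chi'(a-1)\big(v_{l-1}-H_{l-1}(x')\big)+\chi'(a-3)H_{l-1}(x'')\Big]\ge0$$

to the partial derivative in $x_\lambda$, and all other contributions are nonnegative.

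*Claim.* If $\min_ix_i\ge-k-2$ and the last coordinate is at most $2^l$, then some $i$ satisfies $\partial_iH_l(x)\ge1/k$ and $x_i\le2^{l+1}$.

For $l=0$, this holds because $3+x_1/k\in[1,4]$. For $l\ge1$ we have $a'\le2$, and one of the following cases applies.

- If $a'\ge1$, take $i=2\lambda$.
- If $a\in[1,4]$, take $i=\lambda$.
- If $a<1$, the first gate equals $1$, and the induction hypothesis applies to $x'$.
- If $a>4$ and $a'<1$, the second gate equals $1$, and the induction hypothesis applies to $x''$.

This proves the claim.

Expanding (11) gives $H_k=\sum_{l=0}^kh_l$. Here $h_l$ is the sum, over dyadic blocks of $2^l$ coordinates, of the block's local term times the gates on the path from the root to that block. Set $h_l=0$ for $l>k$.

The two gates of a block have disjoint closed supports. Near any point, therefore, at most one summand of $h_l$ is nonzero. A gate at level $j$ takes values in $[0,1]$, and its $q$-th derivative is at most $(C2^{-j})^q$ for $1\le q\le3$. By the Leibniz rule, the product of the gates above level $l$ has $q$-th derivative at most

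$$\Big(\sum_{j>l}C2^{-j}\Big)^q\le(C2^{-l})^q.$$

The local term has $q$-th derivative at most $C2^{l(1-q)}$ for $0\le q\le3$. Hence $h_l$ satisfies (a).

On the set in (b), a coordinate $x_i$ with $i>p$ affects no gate and no local term of positive level. It can only act through $H_0(x_i)$. If $i\ge p+2$, consider the block whose first half ends at $i-1$. Coordinate $i$ lies in its second half, so $H_0(x_i)$ is multiplied by $\chi(x_{i-1}/\lambda-3)=0$. Hence $h_l$ satisfies (b).

**Negative coordinates.** Let $\omega(z)=z^2\chi(z)$. This function is nonnegative and nondecreasing, and its second and third derivatives are bounded. In particular, $(\omega')^2\le C\omega$. Define

$$Q_j(x)=\sum_{i=1}^n\omega(-x_i-j),\qquad P_l(x)=-\frac{2^l}{k}\sum_{j=1}^{k+1}\psi\big(4^{-l}Q_j(x)\big),\qquad W_l=h_l+P_l.$$

Each summand of $P_l$, with its minus sign, is nondecreasing in every coordinate and does not depend on coordinates larger than $-1$. Thus $P_l$ satisfies (b).

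We have $\|\nabla Q_j\|^2\le CQ_j$ and $\|\nabla^2Q_j\|,\|\nabla^3Q_j\|\le C$. The derivatives of $\psi(4^{-l}Q_j)$ vanish unless $Q_j\le5\cdot4^l$. Its first three derivatives are therefore at most $C2^{-l}$, $C4^{-l}$, and $C4^{-l}$, so $P_l$ satisfies (a).

**Proof of (c).** If $\min_ix_i\ge-k-2$, the claim gives an index with

$$\partial_iW-\mu_0x_i\ge\frac1k-2n\mu_0=\frac1{2k}.$$

Otherwise, the counts $n_j=\#\{i:x_i<-j\}$ satisfy $1\le n_{k+2}\le\dots\le n_1\le2^k$. Hence $n_j\le2n_{j+1}$ for some $j\le k+1$. For this $j$, let $z_i=-x_i-j$ and $\Sigma=\sum_{z_i>1}z_i^2$. Since $\Sigma\ge n_{j+1}\ge1$,

$$1\le\Sigma\le Q_j\le\Sigma+(n_j-n_{j+1})\le2\Sigma.$$

Also $Q_j\le\|x\|^2\le4^m$, so $4^{-l}Q_j\in[1,4]$ for some $l\in\{0,\dots,m\}$. Every $i$ with $z_i>1$ has $x_i<0$, and therefore

$$\partial_iW-\mu_0x_i\ge\partial_iP_l\ge\frac{2z_i}{k2^l}.$$

These coordinates have joint norm at least $2\sqrt\Sigma/(k2^l)\ge1/k$, because $4^l\le2\Sigma$. ∎

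### E.2 Writing the chain as a partial derivative

By (4), the hard function must arise from the gradient of a function with a small Hessian. We add a variable $t$ and keep the piece $W_l$ only in a layer $|t|\le2^{l+1}$.

Let $d=1+n+32n^2R^2$, which is at most $M^4$. Let $U\in\mathbb R^{(d-1)\times n}$ have orthonormal columns $u_1,\dots,u_n$. Fix a smooth $\zeta$ supported in $[-2,2]$ with $\zeta(t)=t$ on $[-1,1]$. For $(t,z)\in\mathbb R\times\mathbb R^{d-1}$, define

$$\phi_0(t,z)=-\Big(1-\chi\big(\|z\|^2/R^2-1\big)\Big)\sum_{l=0}^m2^l\zeta(t/2^l)\,W_l(U^\top z).$$

For $q\le 3$, the cutoff in $z$ has $q$-th derivative at most $CR^{-q}$, and $2^l\zeta(t/2^l)$ has $q$-th derivative at most $C2^{l(1-q)}$. By Lemma E.1(a), the first three derivatives of the $l$-th summand are at most $C2^l$, $C$, and $C$. Consequently,

$$\|\nabla\phi_0\|\le CR,\qquad \|\nabla^2\phi_0\|\le C_1k,\qquad \|\nabla^3\phi_0\|\le Ck,$$

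where $C_1$ is an absolute constant.

Let $\Omega$ be the even function with $\Omega(0)=0$ and $\Omega'(t)=\chi(t)(1-\chi(t-2R))$ for $t\ge0$. Set

$$\phi(t,z)=\phi_0(t,z)+(C_1k+1)\int_0^t\Omega.$$

Since $0\le\Omega\le2R+1$,

$$\|\nabla\phi\|\le Ck^4n,\qquad \|\nabla^2\phi\|\le Ck,\qquad \|\nabla^3\phi\|\le Ck. \tag{12}$$

**Lemma E.2.** *Let $\mu_1\ge\mu_0$ and $\Gamma(t,z)=\partial_t\phi(t,z)+\frac{\mu_1}2t^2+\frac{\mu_0}2\|z\|^2$. If $\|z\|\ge R$ or $\langle u_n,z\rangle\le1$, then $\|\nabla\Gamma(t,z)\|\ge1/(2k)$.*

*Proof.* Note that $\mu_0R\ge k^2/4\ge C_1k+1$. There are four cases.

- If $\|z\|\ge R$, then $\|\nabla_z\Gamma\|\ge\mu_0R-C_1k\ge1$.
- If $1\le|t|\le2R$, then $\Omega'(t)=\operatorname{sign}t$, so $|\partial_t\Gamma|\ge(C_1k+1)-C_1k=1$.
- If $|t|>2R$, then $\phi_0$ vanishes nearby and $|\partial_t\Gamma|\ge\mu_1|t|\ge1$.
- If $|t|<1$ and $\|z\|<R$, then $\partial_t\phi_0=-W(x)$ nearby, where $x=U^\top z$. Thus $U^\top\nabla_z\Gamma=\mu_0x-\nabla W(x)$, and Lemma E.1(c) applies. ∎

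### E.3 The instance

Let

$$b=\frac{\Delta_0}{Vk^7n},\qquad \delta=\frac{Vb}{64k\epsilon},\qquad e(w)=\frac{\tilde\sigma}2\Big(w^{(1)}+\delta b\,\phi(w/\delta)\Big),$$

where $w^{(1)}$ is the first coordinate of $w$. Since $\epsilon^2\le L\Delta_0/k^{10}$,

$$\mu_1:=\frac{4\delta^2L(1-\alpha L)^2}{Vb}=\frac{\Delta_0L(1-\alpha L)^2}{1024\,k^9n\epsilon^2}\ge\mu_0.$$

By continuity, some $\mu\in(0,L]$ satisfies $4\delta^2\mu(1-\alpha\mu)^2/(Vb)=\mu_0$. We use (3) with $A=\operatorname{diag}(L,\mu,\dots,\mu)$.

Recall that $\tau=V\sigma_H/\tilde\sigma$, $\ell=V\bar\rho/\tilde\sigma$, $\epsilon\le\tau/k^5$, and $k^{11}n\le M$. From (12),

$$\begin{aligned}\|\nabla e\|&\le\frac{\tilde\sigma}2\big(1+Ck^{-3}\big)\le\tilde\sigma,\\ \|\nabla^2e\|&\le\frac{C\tilde\sigma bk}{\delta}\le\frac{Ck^2\epsilon}{\tau}\,\sigma_H\le\sigma_H,\\ \|\nabla^3e\|&\le\frac{C\tilde\sigma bk}{\delta^2}\le\frac{Ck^{10}n}{M}\,\bar\rho\le\bar\rho.\end{aligned}$$

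Thus Assumptions 4.4 and 4.11 hold. Substituting into (4) gives

$$\hat F(\delta t,\delta z)=\frac V8+\frac{Vb}4\big(\Gamma(t,z)+\mathcal E(t,z)\big),\qquad \mathcal E:=\frac b{2L}\nabla\phi^\top A\nabla\phi.$$

The quadratic part of $\Gamma$ is minimized at the origin, and $|\partial_t\phi+\mathcal E|\le Ck^4n$. The initial gap is therefore at most $CVbk^4n=C\Delta_0/k^3\le\Delta$, which is Assumption 4.2.

Finally, $\|\nabla\mathcal E\|\le b\|\nabla^2\phi\|\|\nabla\phi\|\le Ck^{-2}\le1/(4k)$. Lemma E.2 yields

$$\|\nabla\hat F(\delta t,\delta z)\|\ge\frac{Vb}{16k\delta}=4\epsilon\qquad\text{if }\|z\|\ge R\text{ or }\langle u_n,z\rangle\le1. \tag{13}$$

### E.4 Counting queries

Draw $U$ uniformly among matrices with orthonormal columns. The matrix $A$ does not depend on $U$. Consider an algorithm that makes $n-1$ queries, and regard its output as query $n$. Write query $j$ as $\delta(t_j,z_j)$.

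Simulate the algorithm by answering query $j$ with $U$ replaced by $(u_1,\dots,u_j,0,\dots,0)$. Then $z_j$ depends only on the seed and $u_1,\dots,u_{j-1}$. Given these, each $u_i$ with $i\ge j$ is uniform on the unit sphere of a subspace of dimension at least $32n^2R^2$. By Chebyshev's inequality,

$$\mathbb P\Big(\|z_j\|\le2R\text{ and }|\langle u_i,z_j\rangle|\ge\tfrac12\Big)\le\frac{16R^2}{32n^2R^2}=\frac1{2n^2}.$$

With probability at least $1/2$, none of these events occurs for $j\le i\le n$. In that case every simulated answer is correct. Indeed, if $\|z_j\|>2R$, then $\phi_0$ vanishes near the query, and otherwise Lemma E.1(b) applies with $p=j-1$.

The simulated and true runs then coincide, and the output satisfies the condition in (13). Averaging over $U$, some instance has $\mathbb E\|\nabla\hat F(\hat w)\|\ge2\epsilon$. At least $n$ queries are therefore necessary. ∎

## F Proof of Proposition 4.13

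With $X(w)$ as in (7), we have

$$N(w)-N(w')=-\alpha\mathbb E\big[(\bar Z(w)-\bar Z(w'))X(w)\big]-\alpha\mathbb E\big[\bar Z(w')\big(\nabla f_i(y(w))-\nabla f_i(y(w'))\big)\big].$$

The argument for (5), applied with Assumption 4.11, bounds the first term by $\ell\|w-w'\|$. By (5) and (6), the second is at most $(\alpha\sigma_H/\sqrt K)L_1\|w-w'\|$.

Let $G=\|\nabla\hat F(w)\|$, so that $Y(w)\le G+\tau+s$. If $G>\epsilon$, these bounds and Lemma 4.6 give

$$\|\nabla\hat F(w')-\nabla\hat F(w)\|\le\frac G\epsilon(\ell+L_2)\|w'-w\|.$$

A step of length $h=\epsilon/(\ell+L_2)$ along $-\nabla\hat F(w)$ thus decreases $\hat F$ by at least $hG/2\ge h\epsilon/2$. There can be at most $2\Delta/(h\epsilon)$ such steps. ∎
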